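# Approximating the Lovász relaxation of monotone submodular maximization over $k$ matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bérczi, Chandrasekaran, Király, and Pillai showed that Residual Random Greedy (RRGreedy) obtains in expectation a $1/(k+1)$ fraction of the maximum of the Lovász extension over the intersection of $k$ matroid polytopes. We ask how well this maximum can itself be approximated, and we determine the reciprocal of the best factor up to an additive constant. Let $\mu\sim \ln k/\ln\ln k$ be the solution of $(\mu/e^2)^\mu=k$. (1) A variant of RRGreedy that freezes the marginal gain of each sampled element, without committing to the element, achieves a $1/(\mu+2)$-approximation in expectation. (2) Achieving a $1/(\mu-O(1))$-approximation is NP-hard, even for coverage functions and partition matroids. For curvature $\alpha$, the best factor is $(1+o(1))\max\{1-\alpha,1/\mu\}$, and the same algorithm attains it.

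*Keywords:* Submodular maximization, Lovász extension, Matroid intersection, Randomized Greedy, Hardness of approximation

## 1. Introduction

Let $f:2^{\mathcal N}\to\mathbb R_+$ be a set function with $f(\emptyset)=0$. It is *monotone* if the marginal gains $f(u|A):=f(A+u)-f(A)$ are non-negative, and *submodular* if, for $u\notin A$, they do not increase as $A$ grows. All objective functions in this paper have both properties. A classical problem is to maximize $f$ over the common independent sets of matroids $\mathcal M_1,\dots,\mathcal M_k$ on $\mathcal N$, given oracles for $f$ and for the matroids. The greedy algorithm is a $1/(k+1)$-approximation for this problem [1].

Bérczi, Chandrasekaran, Király, and Pillai [2] extended the RRGreedy algorithm of Buchbinder, Feldman, Naor, and Schwartz [3] to this setting. Let $P$ be the intersection of the $k$ matroid polytopes. Their algorithm maintains a set $A$ and maximizes $\sum_u z(u)f(u|A)$ over the points $z\in P$ that equal $1$ on $A$. It then adds to $A$ a new element, sampled in proportion to $z$. They proved that the expected value of the output is at least a $1/(k+1)$ fraction of the optimum of the *Lovász relaxation*

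$$
\mathrm{OPT}^-:=\max_{t\in P}f^-(t),\qquad f^-(t):=\int_0^1 f(\{u:t(u)>\theta\})\,d\theta .
$$

In [2] this relaxation serves as a benchmark, and the algorithm never solves it. Solving it is not a routine task, since $f^-$ is convex [4]. For $k\le 2$ the polytope $P$ is integral, so the relaxation is as hard as the original problem. On the other hand, for modular $f$ it is a linear program for every $k$. In general, $f^-(t)$ is the maximum of $w^Tt$ over the vectors $w\ge0$ with $w(S)\le f(S)$ for all $S$. So the relaxation asks for the modular lower bound on $f$ with the largest LP value.

The distance of $f$ from modularity is measured by its *curvature* $\alpha:=1-\min_{u:f(u)>0}f(u|\mathcal N-u)/f(u)$ [5]. We study two questions: (1) How well can the Lovász relaxation be approximated, and must the loss be linear in $k$? (2) How does the answer depend on the curvature?

### 1.1. Our contributions

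The integrality gap of $P$ can be $k-1$ even for modular functions (see [6]). So an algorithm that always outputs a common independent set cannot do much better than $1/(k+1)$ against $\mathrm{OPT}^-$. We therefore drop from RRGreedy the requirement that $z$ equal $1$ on $A$. A sampled element remains a variable of the LP, and its coefficient is frozen at the marginal gain that it had when it was sampled. The algorithm is given in Fig. 1. It solves at most $|\mathcal N|+1$ linear programs and has no parameters.

```
FractionalRRGreedy(M_1, ..., M_k, f)
  A ← ∅, and w(u) ← f(u) for all u ∈ N
  Repeat:
      Let z maximize w^T z over P
      If z(N − A) = 0, return z
      Sample u ∈ N − A with probability z(u) / z(N − A)
      A ← A + u
      w(v) ← f(v|A) for all v ∈ N − A
```
**Fig. 1.** RRGreedy without commitment.

Throughout, $\mu=\mu(k)\ge e^2$ denotes the solution of

$$
(\mu/e^2)^{\mu}=k,\qquad\text{so that}\qquad \mu=(1+o(1))\frac{\ln k}{\ln\ln k}.
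$$

Our guarantee holds against a benchmark that is stronger than $\mathrm{OPT}^-$. The *concave closure* $f^+(x)$ is the maximum of $\mathbb E[f(R)]$ over random sets $R$ with marginals $x$. Let $\mathrm{OPT}^+:=\max_{x\in P}f^+(x)\ge \mathrm{OPT}^-$.

**Theorem 1.1.** *The point $z\in P$ returned by FractionalRRGreedy satisfies*
$$\mathbb E[f^-(z)]\ge \frac{\mathrm{OPT}^+}{\mu+2}.$$
*If $f$ has curvature $\alpha$, then $f^-(z)\ge(1-\alpha)\mathrm{OPT}^+$ in every execution.*

This improves on $1/(k+1)$ for every $k\ge 11$. For $k=10^6$ the factor is still above $1/19$. Our second result shows that the denominator $\mu+2$ is optimal up to an additive constant.

**Theorem 1.2.** *There are absolute constants $C$ and $k_0$ with the following property. Fix $k\ge k_0$ and a rational $\alpha\in(0,1]$, and let*
$$
\rho:=\frac1{\mu-C}\ \text{ if }\alpha=1,\qquad \rho:=\Big(1+\frac{C\ln\mu}{\mu}\Big)\max\Big\{1-\alpha,\frac1\mu\Big\}\ \text{ if }\alpha<1 .
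$$
*A 3SAT formula can be transformed in polynomial time into $k$ partition matroids and a weighted coverage function $f$ of curvature $\alpha$ such that*

1. *if the formula is satisfiable, then some common independent set $S$ has $f(S)=1$, and*
2. *otherwise, $f^-(t)\le\rho$ for every $t\in P$.*

Hence no polynomial-time algorithm achieves a factor larger than $\rho$ unless P = NP, and no randomized one does so in expectation unless RP = NP. Under the assumption RP ≠ NP, the two theorems answer both questions. The best factor is $1/(\mu+O(1))$ in general. For curvature $\alpha$ it is $(1+o(1))\max\{1-\alpha,1/\mu\}$, uniformly in $\alpha$.

Theorem 1.1 also reduces the original discrete problem to its modular case.

**Corollary 1.3.** *Suppose that for every $w\ge0$ one can find in polynomial time a common independent set of weight at least $\gamma\max_{t\in P}w^Tt$. Then one can find in polynomial time a common independent set $I$ with $\mathbb E[f(I)]\ge\gamma\,\mathrm{OPT}^+/(\mu+2)$. In particular, monotone submodular maximization has a $1/(\mu+2)$-approximation whenever $P$ is integral.*

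**Remark 1.4.** Theorem 1.1 gives $\mathrm{OPT}^+\le(\mu+2)\mathrm{OPT}^-$, and this is asymptotically tight. Let $\mathcal N=[D]\times\mathbb Z_D$, and let $f(S)$ count the rows that $S$ meets. For each $h\in\mathbb Z_D^D$ with $h_1=0$, take the partition matroid with classes $\{(i,h_i+q):i\in[D]\}$ for $q\in\mathbb Z_D$. Every transversal of the rows is a class of one of these $k=D^{D-1}$ matroids. Therefore $f^-(t)=\sum_i\max_q t(i,q)\le1$ on $P$. The constant vector $1/D$ lies in $P$ and has concave closure $D=(1+o(1))\mu$.

### 1.2. Related work

For one matroid, the best factor for the discrete problem is $1-1/e$ [7, 8], and it is $1-\alpha/e$, up to an arbitrarily small error, for curvature $\alpha$ [9]. For $k$ matroids, Singer and Thiery [10] obtained $(2-o(1))/k$. Hajiaghayi and Mittal [11] showed that the threshold for modular functions is $(4+o(1))/k$. These results compare with the integral optimum. For modular functions, Cong and Zhao [12] bounded the integrality gap of $P$ by $k-1+1/k$. Linhares, Olver, Swamy, and Zenklusen [6] attain the full LP value while violating the matroids by a factor linear in $k$. The factor $1/(k+1)$ of [2] is the only guarantee we know of that has been stated relative to $\mathrm{OPT}^-$ for general $f$ and $k$.

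The closest earlier results concern bilinear programs. El Housni, Foussoul, and Goyal [13] maximize $w^Tt$ over two packing polytopes with $m_1$ and $m_2$ inequalities, and lose a factor $O\big(\frac{\log m_1}{\log\log m_1}\cdot\frac{\log m_2}{\log\log m_2}\big)$. In our problem, both $m_1$ and $m_2$ can be exponential in $|\mathcal N|$. Feige, Jain, Mahdian, and Mirrokni [14] studied max-min fractional set cover. By LP duality, this is the problem of maximizing the Lovász extension of a uniform matroid rank function over a packing polytope. Under an assumption stronger than P ≠ NP, they proved hardness of order $\log m/\log\log m$, where $m$ grows with the instance. Theorem 1.2 holds for fixed $k$ and is tight up to an additive constant.

The order $\log k/\log\log k$ is familiar from randomized rounding. One would expect it here from contention resolution [15] together with the result of Chekuri, Song, and Zhang [16] that the $\ell$-fold union of a matroid has a correlation gap as good as that of a uniform matroid of rank $\ell$. Our Lemma 2.2 is a comparison of the same kind for adaptive draws of unequal sizes. The unequal sizes lead to the constant $e^2$, and Lemma 3.1 shows that this constant is the correct one.

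We also use several known ideas. Maximizing a modular lower bound that is given by an ordering appears in [17]. The estimate for the sampled weight in Section 2.2 is the usual continuous greedy estimate [7], and the random exchange in Lemma 2.1 resembles swap rounding [18]. Our reduction uses Feige's partition systems [8] in the objective. It also uses them as packing constraints, in the spirit of Hazan, Safra, and Schwartz [19].

### 1.3. Preliminaries

Let $n:=|\mathcal N|$. We write $\chi^S$ for the indicator vector of $S$, and $x(S):=\sum_{u\in S}x(u)$. The polytope $P(\mathcal M)$ of a matroid $\mathcal M$ is the convex hull of the indicator vectors of its independent sets. Linear functions can be optimized over $P=\bigcap_j P(\mathcal M_j)$ in polynomial time. We refer to [20] for this and for the other facts on matroids and polymatroids that we use.

Taking expectations in $f(R)\le f(A)+\sum_{u\in R-A}f(u|A)$ gives, for every $A$ and $x$,

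$$
f^+(x)\le f(A)+\sum_{u\notin A}x(u)f(u|A).\tag{1}
$$

We need Brualdi's exchange lemma.

**Lemma 1.5** ([20, Corollary 39.12a]). *For any two bases $B,B'$ of a matroid, there is a bijection $\sigma:B\to B'$ that is the identity on $B\cap B'$ and such that $B'-\sigma(u)+u$ is a base for every $u\in B$.*

The *excess* of $y\in\mathbb R_+^{\mathcal N}$ in a matroid $\mathcal M$ with rank function $r$ is
$$\mathrm{ex}_{\mathcal M}(y):=\max_{X\subseteq\mathcal N}\big(y(X)-r(X)\big).$$
It controls the cost of trimming $y$ to a feasible point.

**Lemma 1.6.** *Let $y,w\in\mathbb R_+^{\mathcal N}$. Let $y^\theta$ agree with $y$ on $S_\theta:=\{u:w(u)>\theta\}$ and vanish elsewhere. Then some $t\in P$ satisfies*
$$w^Tt\ge w^Ty-\sum_{j=1}^k\int_0^\infty \mathrm{ex}_{\mathcal M_j}(y^\theta)\,d\theta .$$

**Proof.** The set $\{t\in P(\mathcal M_j):t\le y\}$ is a polymatroid with rank function $S\mapsto\min_{X\subseteq S}(r_j(X)+y(S-X))$. Its greedy vertex $t_j$ for the weights $w$ is tight on every $S_\theta$. This means that $(y-t_j)(S_\theta)=\mathrm{ex}_{\mathcal M_j}(y^\theta)$, so $w^T(y-t_j)=\int_0^\infty\mathrm{ex}_{\mathcal M_j}(y^\theta)\,d\theta$. The coordinatewise minimum $t$ of $t_1,\dots,t_k$ lies in $P$ and satisfies $y-t\le\sum_j(y-t_j)$. $\square$

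## 2. Analyzing FractionalRRGreedy

In this section we prove Theorem 1.1. The output maximizes the final weight vector over $P$, so it suffices to exhibit one point of $P$ with large weight. We construct this point by giving the sampled elements sizes that decrease linearly with time, and then trimming. We first bound the excess in a single matroid.

### 2.1. The excess in a single matroid

Fix a matroid $\mathcal M$ and a number $\lambda>0$, and let $\varphi(s):=e^{\lambda s}-1$. Let $y\ge0$ vanish on the loops of $\mathcal M$. A *loading* of $y$ is a random vector $\ell\ge0$ with $\mathbb E[\ell]=y$ that takes finitely many values, each with independent support. For example, $\ell=n\,y(v)\chi^v$ for a uniformly random $v$ is a loading. The *cost* of a loading is $\mathbb E[\sum_v\varphi(\ell(v))]$. Let $\Psi(y)$ be the infimum of the costs of the loadings of $y$.

**Lemma 2.1.** *The function $\Psi$ has the following properties.*

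1. $\mathrm{ex}_{\mathcal M}(y)\le \Psi(y)/(\lambda e^{\lambda})$.
2. *For every $z\in P(\mathcal M)$ and $\tau\ge0$,*
$$\sum_u z(u)\big(\Psi(y+\tau\chi^u)-\Psi(y)\big)\le\varphi(\tau)\big(\Psi(y)+z(\mathcal N)\big).$$

**Proof.** By convexity, $\varphi(s)\ge\lambda e^\lambda\max\{s-1,0\}$ for $s\ge0$. If $\ell$ has independent support, then for every set $X$,
$$\ell(X)-r(X)\le\sum_v\max\{\ell(v)-1,0\}\le\frac{1}{\lambda e^\lambda}\sum_v\varphi(\ell(v)).$$
Taking expectations proves the first property.

The second inequality is linear in $z$ and trivial for $\tau=0$. So assume that $\tau>0$ and that $z=\chi^J$ for an independent set $J$. Extend $J$ to a base $B$. Take a loading $\ell$ of $y$ with cost $c$. For each value of $\ell$, extend its support to a base $B'$, and take $\sigma:B\to B'$ from Lemma 1.5.

For $u\in J$, we define a random vector $\ell^u$ as follows. Let $v:=\sigma(u)$, and remove the load $\ell(v)$ from $v$. Then place the load $\ell(v)+\tau$ on $v$ with probability $\ell(v)/(\ell(v)+\tau)$, and on $u$ otherwise. The support of $\ell^u$ lies in $B'$ or in $B'-v+u$, and $\mathbb E[\ell^u\mid\ell]=\ell+\tau\chi^u$. Hence $\ell^u$ is a loading of $y+\tau\chi^u$.

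If $u\ne v$, then $u\notin B'$ and so $\ell(u)=0$. In every case, therefore, the sum of the $\varphi$-values grows by exactly
$$\varphi(\ell(v)+\tau)-\varphi(\ell(v))=\varphi(\tau)\big(\varphi(\ell(v))+1\big).$$
Since $\sigma$ is injective, summing over $u\in J$ and taking expectations gives
$$\sum_{u\in J}\Psi(y+\tau\chi^u)\le|J|\,c+\varphi(\tau)(c+|J|).$$
Letting $c$ tend to $\Psi(y)$ completes the proof. $\square$

**Lemma 2.2.** *Let $\delta>0$, and let $\tau_1,\dots,\tau_T\ge0$ be fixed numbers with $e^{\lambda\tau_i}\le\nu$. Consider a process that draws at most one element in each of $T$ steps. Suppose that, conditioned on the past, step $i$ draws $u$ with probability $\delta z_i(u)$, where $z_i\in P(\mathcal M)$ may depend on the past. Let $y(u)$ be the sum of $\tau_i$ over the steps $i$ that draw $u$. Then*
$$\mathbb E[\mathrm{ex}_{\mathcal M}(y)]\le\nu e^{Q-\lambda}\,\mathbb E[y(\mathcal N)],\qquad\text{where } Q:=\delta\sum_{i=1}^T\varphi(\tau_i).$$

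**Proof.** Let $y_i$ be the vector after $i$ steps, and let $p_i:=\delta\,\mathbb E[z_i(\mathcal N)]$ be the probability that step $i$ draws an element. By the second part of Lemma 2.1,
$$\mathbb E[\Psi(y_i)]\le(1+\delta\varphi(\tau_i))\,\mathbb E[\Psi(y_{i-1})]+\varphi(\tau_i)p_i .$$
We have $\Psi(0)=0$ and $\varphi(\tau_i)\le\lambda\tau_ie^{\lambda\tau_i}\le\lambda\nu\tau_i$. It follows that
$$\mathbb E[\Psi(y)]\le e^Q\lambda\nu\sum_i\tau_ip_i=e^Q\lambda\nu\,\mathbb E[y(\mathcal N)].$$
Now apply the first part of Lemma 2.1. $\square$

### 2.2. Proof of Theorem 1.1

We first record the properties that hold in every execution.

**Lemma 2.3.** *Whenever the algorithm computes $z$, we have $w(A)=f(A)$ and*
$$w^Tz\ge\max\{\mathrm{OPT}^+-f(A),\ (1-\alpha)\mathrm{OPT}^+\}.$$
*At termination, $f^-(z)\ge w^Tz$.*

**Proof.** The weight of an element of $A$ is its marginal gain over the elements that were sampled before it. Thus $w(A)=f(A)$, and submodularity gives $w(S)\le f(S)$ for all $S\subseteq A$. At termination, the level sets of $z$ lie in $A$, so $f^-(z)\ge w^Tz$.

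Let $x\in P$ attain $\mathrm{OPT}^+$. Then $w^Tz\ge w^Tx\ge\mathrm{OPT}^+-f(A)$ by (1). Moreover, $w(u)\ge f(u|\mathcal N-u)\ge(1-\alpha)f(u)$ for all $u$. So (1), applied to the empty set, gives $w^Tx\ge(1-\alpha)\mathrm{OPT}^+$. $\square$

**Theorem 1.1** (restated). *The output $z$ satisfies $\mathbb E[f^-(z)]\ge\mathrm{OPT}^+/(\mu+2)$, and $f^-(z)\ge(1-\alpha)\mathrm{OPT}^+$ in every execution.*

**Proof.** The second statement follows from Lemma 2.3. For the first, set
$$\nu:=\mu+1,\qquad\lambda:=\nu\ln\nu-\nu+1,\qquad\delta:=\frac{\ln\nu}{T},\qquad\tau_i:=\frac{\delta(T-i)}{\lambda},$$
where the integer $T$ is large enough that $\delta\le1/n$.

We consider a slowed-down execution that runs forever. In each step, it draws each $u\in\mathcal N$ with probability $\delta z(u)$, where $z$ is the current LP solution, and it draws nothing with the remaining probability. If the element drawn is outside $A$, then $A$, $w$ and $z$ are updated as in Fig. 1. Otherwise they do not change. A draw outside $A$ is distributed as in the algorithm, and it eventually occurs with probability one unless $z(\mathcal N-A)=0$. So the final state has the same distribution as in the algorithm.

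Let $w^*$ and $z^*$ be the final vectors. Let $\omega_i$ be the current weight of the element drawn in step $i$, with $\omega_i:=0$ if there is none. The weight of an element does not change once it has been drawn, so $\omega_i$ is also its weight in $w^*$. Let $y(u)$ be the sum of $\tau_i$ over the steps $i\le T$ that draw $u$, counting repeated draws.

We first bound the weight of $y$. Let $W_i:=\omega_1+\dots+\omega_i$. After $i$ steps we have $f(A)=w(A)\le W_i$. Hence Lemma 2.3 gives $\mathbb E[\omega_{i+1}]\ge\delta(\mathrm{OPT}^+-\mathbb E[W_i])$. By induction, $\mathbb E[W_i]\ge(1-(1-\delta)^i)\mathrm{OPT}^+$. Therefore
$$
\mathbb E[w^{*T}y]=\sum_{i=1}^T\tau_i\,\mathbb E[\omega_i]=\frac\delta\lambda\sum_{i=0}^{T-1}\mathbb E[W_i]\ge\frac{\ln\nu-1+(1-\delta)^T}{\lambda}\,\mathrm{OPT}^+.\tag{2}
$$
As $T\to\infty$, the right-hand side tends to $\mathrm{OPT}^+/\nu$.

Next we bound the cost of trimming. We have $e^{\lambda\tau_i}=\nu e^{-\delta i}\le\nu$, and so
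$$Q=\delta\sum_{i=1}^T(\nu e^{-\delta i}-1)\le\int_0^{\ln\nu}(\nu e^{-s}-1)\,ds=\nu-1-\ln\nu .$$
By the definition of $\mu$,
$$
k\nu e^{Q-\lambda}\le\frac k{e^2}\Big(\frac{e^2}\nu\Big)^\nu=\frac1\nu\Big(\frac\mu{\mu+1}\Big)^\mu\le\frac1{2\nu}.\tag{3}
$$

Fix $\theta\ge0$. The vector $y^\theta$ of Lemma 1.6, taken for the weights $w^*$, records exactly the draws with $\omega_i>\theta$. These draws satisfy the hypothesis of Lemma 2.2 for every $\mathcal M_j$: take $z_i$ to be the current LP solution, restricted to the elements whose current weight exceeds $\theta$. With (3), we obtain
$$\sum_{j=1}^k\mathbb E[\mathrm{ex}_{\mathcal M_j}(y^\theta)]\le\frac{\mathbb E[y^\theta(\mathcal N)]}{2\nu}.$$
We have $\int_0^\infty y^\theta(\mathcal N)\,d\theta=w^{*T}y$, and $z^*$ maximizes $w^*$ over $P$. So Lemmas 2.3 and 1.6 give
$$\mathbb E[f^-(z^*)]\ge\mathbb E[w^{*T}z^*]\ge\Big(1-\frac1{2\nu}\Big)\mathbb E[w^{*T}y].$$
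The first two expectations do not depend on $T$. Letting $T\to\infty$ in (2), we see that both are at least
$$\Big(1-\frac1{2\nu}\Big)\frac{\mathrm{OPT}^+}\nu\ge\frac{\mathrm{OPT}^+}{\nu+1}=\frac{\mathrm{OPT}^+}{\mu+2}.\qquad\square$$

**Proof of Corollary 1.3.** Let $A$ be the final set. Apply the given algorithm to the weights that equal $w^*$ on $A$ and vanish elsewhere. Since $z^*$ is supported on $A$, the output satisfies $f(I)\ge w^*(I\cap A)\ge\gamma\,w^{*T}z^*$. The proof above bounds $\mathbb E[w^{*T}z^*]$ as required. $\square$

**Remark 2.4.** Theorem 1.1 and Corollary 1.3 extend to any number of matroids on subsets $\mathcal N_j\subseteq\mathcal N$, provided that each element lies in at least one and at most $k$ of these subsets. One applies Lemma 2.2 to the draws in $\mathcal N_j$ and uses $\sum_jy^\theta(\mathcal N_j)\le k\,y^\theta(\mathcal N)$.

## 3. Hardness of the Lovász relaxation

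In this section we prove Theorem 1.2. In our instances with $\alpha=1$, the objective $f^-(t)$ is the expected maximum of $t$ on a random set. The constraints say that the sum of $t$ on the same random set rarely exceeds $1$. Section 3.1 compares these two quantities, and Sections 3.2 and 3.3 give the reduction.

Throughout, $\nu\ge100$ is an integer, and
$$D:=\nu^5,\qquad m:=\lceil4D\ln\nu\rceil\le\nu^6 .$$
We use the following form of Markov's inequality. If a random variable $Y$ takes values in $[0,K]$ with $K\ge1$, then
$$\Pr\big[Y\ge\mathbb E[Y]-1/\nu\big]\ge\frac1{\nu K}.\tag{4}$$

### 3.1. Comparing the sum with the expected maximum

**Lemma 3.1.** *Let $1\ge x_1\ge x_2\ge\dots\ge0$ be a sequence with finitely many non-zero terms. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $1/D$, and let $M:=\mathbb E[\max_lx_l\xi_l]$. Then*
$$\Pr\Big[\sum_{l=1}^mx_l\xi_l\ge\nu M-\frac1\nu\Big]\ge\nu^{-9}\Big(\frac{e^2}\nu\Big)^\nu .$$

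**Proof.** Let $\Gamma$ be the set of $\nu$-tuples of positive integers with sum at most $\nu D$. Taking partial sums identifies $\Gamma$ with the $\nu$-subsets of $[\nu D]$. Hence
$$|\Gamma|=\binom{\nu D}\nu\ge\frac{(\nu D-\nu)^\nu}{\nu!}\ge\frac{(\nu D)^\nu}{2\,\nu!}.$$

Let $(G_1,\dots,G_\nu)$ be uniform in $\Gamma$. Its coordinates are exchangeable. We have $G_1>l$ exactly when the corresponding subset avoids $[l]$, so $\Pr[G_1>l]\le(1-1/D)^l$. Consequently,
$$\mathbb E[x_{G_1}]=\sum_l(x_l-x_{l+1})\Pr[G_1\le l]\ge\sum_l(x_l-x_{l+1})\big(1-(1-1/D)^l\big)=M .$$
By (4), we have $\sum_jx_{G_j}\ge\nu M-1/\nu$ with probability at least $\nu^{-2}$.

The probability that some $G_j$ exceeds $m$ is at most $\nu e^{-m/D}\le\nu^{-3}$. The number of tuples with $G_1=G_2$ is at most $\binom{\nu D}{\nu-1}\le|\Gamma|/(D-1)$. So the probability that two coordinates coincide is at most $\nu^2/D=\nu^{-3}$. Since $\nu^{-2}-2\nu^{-3}\ge1/(2\nu^2)$, there are at least $|\Gamma|/(2\nu^2\,\nu!)$ sets $L\subseteq[m]$ of size $\nu$ with $\sum_{l\in L}x_l\ge\nu M-1/\nu$.

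Each such $L$ equals $\{l\le m:\xi_l=1\}$ with probability
$$D^{-\nu}(1-1/D)^{m-\nu}\ge D^{-\nu}e^{-4D\ln\nu/(D-1)}\ge D^{-\nu}\nu^{-5}.$$
These events are disjoint. Using $\nu!\le e\sqrt\nu\,(\nu/e)^\nu$, their total probability is at least
$$\frac{\nu^\nu}{4\nu^7(\nu!)^2}\ge\frac1{4e^2\nu^8}\Big(\frac{e^2}\nu\Big)^\nu\ge\nu^{-9}\Big(\frac{e^2}\nu\Big)^\nu.\qquad\square$$

### 3.2. The construction

A *label cover* instance consists of a simple bipartite graph $(U,V,E)$, label sets $\Sigma_U$ and $\Sigma_V$, and a surjection $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge $uv$. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. We need two known results. The first is parallel repetition applied to Feige's 3SAT-5.

**Lemma 3.2** (Feige [8], Raz [21]). *There is a constant $\beta\in(0,1)$ such that the following holds for every fixed integer $p\ge1$. A 3SAT formula can be transformed in polynomial time into a label cover instance with degree $3^p$ in $U$, degree $5^p$ in $V$, $|\Sigma_U|=7^p$ and $|\Sigma_V|=2^p$. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-\beta p}$ fraction of them.*

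**Lemma 3.3** (Haussler and Welzl [22]). *Let $Z\subseteq\mathbb R^N$ be finite and let $0<q\le1/2$. Then $Z$ has a subset of size $O\big(\frac Nq\log\frac Nq\big)$ that meets every open halfspace containing at least $q|Z|$ points of $Z$.*

Let $p$ be the least integer with $2^{-\beta p}\le\nu^{-26}$, and take the instance of Lemma 3.2. Then $2^p\ge m\ge D$ and $7^p\le\nu^{O(1)}$.

*Stars.* For each $v\in V$, identify the neighbors of $v$ with the field $\mathbb F$ of order $5^p$. Fix distinct $\zeta_1,\dots,\zeta_D\in\mathbb F$. For each $v\in V$ and each $s,s'\in\mathbb F$ with $s'\ne0$, form the *star* $\varsigma=(v;u_1,\dots,u_D)$ with leaves $u_i:=s+\zeta_is'$.

In a uniformly random star, each $u_i$ is uniform in $U$. For $i\ne j$, the pair $(u_i,u_j)$ is a uniform pair of distinct neighbors of a uniform $v$. Every vertex of $U$ is a leaf of $d:=3^pD(5^p-1)$ stars. So we can greedily color the stars with $Dd$ colors in such a way that stars of the same color share no leaf.

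*Objective.* Let $\mathcal N:=U\times\Sigma_U$. For a star $\varsigma$ and a map $h:\Sigma_V\to[D]$, let
$$C(\varsigma,h):=\{(u_i,a):i\in[D],\ a\in\Sigma_U,\ h(\pi_{u_iv}(a))=i\}.$$
With $\varsigma$ and $h$ uniform and independent, define
$$f(S):=\alpha\Pr_{\varsigma,h}[S\cap C(\varsigma,h)\ne\emptyset]+(1-\alpha)\frac{|S|}{|U|}.$$
This is a weighted coverage function, and it has polynomial size for fixed $\nu$. Each element lies in $C(\varsigma,h)$ with probability $1/|U|$, so each singleton has value $1/|U|$. Every set $C(\varsigma,h)$ has at least two elements, since the projections are onto. So the marginal gain of any element over all the others is $(1-\alpha)/|U|$. Thus $f$ has curvature $\alpha$.

*Matroids.* Let $q:=\nu^{-15}(e^2/\nu)^\nu$. Identify each map $h$ with the indicator vector of its graph in $\mathbb R^{\Sigma_V\times[D]}$. Let $H$ be the set of maps given by Lemma 3.3 when $Z$ is the set of all maps. The set $H$ depends only on $\nu$.

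The first matroid allows one element from each set $\{u\}\times\Sigma_U$. For each color and each $h\in H$, a further matroid allows one element from $C(\varsigma,h)$ for every star $\varsigma$ of that color, and leaves the other elements unconstrained. These sets are disjoint, so all the matroids are partition matroids. Their number is at most
$$1+Dd\,|H|\le\nu^{C_0}(\nu/e^2)^\nu\tag{5}$$
for an absolute integer constant $C_0$.

**Claim 3.4.** *If the formula is satisfiable, then some common independent set $S$ has $f(S)=1$.*

**Proof.** Take a labeling that satisfies all edges, and let $S$ consist of the pairs $(u,a)$ where $a$ is the label of $u$. Consider a star $\varsigma$ whose center has label $b$. For every $h$, the set $S$ meets $C(\varsigma,h)$ in exactly one element, namely the one at the leaf $u_{h(b)}$. So $S$ is independent in all the matroids, and $f(S)=1$. $\square$

### 3.3. Proof of Theorem 1.2

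Suppose now that the formula is unsatisfiable, and fix $t\in P$. For a star $\varsigma=(v;u_1,\dots,u_D)$, let
$$y_i(b):=\sum_{a:\pi_{u_iv}(a)=b}t(u_i,a),\qquad X(h):=\sum_by_{h(b)}(b)=t(C(\varsigma,h)).$$
The first matroid gives $\sum_by_i(b)\le1$ for each $i$. Define
$$M_\varsigma:=\mathbb E_h\big[\max_by_{h(b)}(b)\big],\qquad L_\varsigma:=\mathbb E_h[X(h)]=\frac1D\sum_i\sum_at(u_i,a).$$
Both numbers are at most $1$. The average of $L_\varsigma$ over the stars is $t(\mathcal N)/|U|$. The Lovász extension of the indicator that $S$ meets $C(\varsigma,h)$ is the maximum of $t$ on $C(\varsigma,h)$, which is at most $\max_by_{h(b)}(b)$. Therefore
$$f^-(t)\le\mathbb E_\varsigma[\alpha M_\varsigma+(1-\alpha)L_\varsigma].\tag{6}$$

Call a star *good* if, for every label $b$, at most one index $i$ has $y_i(b)>\nu^{-7}$.

**Claim 3.5.** *All but a $\nu^{-2}$ fraction of the stars are good.*

**Proof.** For each $u\in U$, fix a distribution on $\Sigma_U$ that gives every $a$ probability at least $t(u,a)$. Label each $u$ by a sample from its distribution. Label each $v$ by choosing a uniform neighbor $u'$ and projecting a fresh sample from the distribution of $u'$.

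For a uniform edge $uv$, we have $u'\ne u$ with probability at least $1/2$. Hence, for any $i\ne j$, the expected fraction of satisfied edges is at least $\frac12\mathbb E_\varsigma[\sum_by_i(b)y_j(b)]$. This fraction is at most $\nu^{-26}$, and so
$$\mathbb E_\varsigma\Big[\sum_{i<j}\sum_by_i(b)y_j(b)\Big]\le D^2\nu^{-26}=\nu^{-16}.$$
The double sum exceeds $\nu^{-14}$ for every star that is not good. The claim follows by Markov's inequality. $\square$

**Claim 3.6.** *For every good star $\varsigma$, there is a number $M\ge0$ such that*
$$M_\varsigma\le M+\nu^{-7},\qquad\nu M\le1+\frac1\nu,\qquad(\nu-11\ln\nu)M+L_\varsigma\le1+\frac3\nu .$$

**Proof.** Since $t\in P$, we have $X(h)\le1$ for all $h\in H$. The condition $X(h)>1$ is a strict linear inequality in the vector that represents $h$. By the choice of $H$, a uniform $h$ therefore satisfies
$$\Pr[X(h)>1]<q.\tag{7}$$

Order the labels as $b_1,b_2,\dots$ so that $x_l:=\max_iy_i(b_l)$ is non-increasing, and let $i_l$ attain this maximum. Let $\xi_l$ be the indicator of $h(b_l)=i_l$. These are independent Bernoulli variables with mean $1/D$. Pad the sequence $(x_l)$ with zeros, and let $M:=\mathbb E[\max_lx_l\xi_l]$. As the star is good, $y_i(b_l)\le\nu^{-7}$ for all $i\ne i_l$. This gives the first inequality.

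We have $X\ge X_1+X_2$ for the independent non-negative variables
$$X_1:=\sum_{l\le m}x_l\xi_l,\qquad X_2:=\sum_{l>m}y_{h(b_l)}(b_l).$$
By Lemma 3.1, we have $X_1\ge\nu M-1/\nu$ with probability at least $\nu^6q$. Comparing with (7) gives the second inequality.

Since $X_2\le D$, inequality (4) shows that $X_2\ge\mathbb E[X_2]-1/\nu$ with probability at least $\nu^{-6}$. The two events occur together with probability at least $q$, so (7) gives
$$\nu M+\mathbb E[X_2]\le1+2/\nu.\tag{8}$$

It remains to compare $\mathbb E[X_2]$ with $L_\varsigma$. Since $(x_l)$ is non-increasing and $m\ge D$,
$$M=\frac1D\sum_lx_l\Big(1-\frac1D\Big)^{l-1}\ge\frac1{eD}\sum_{l\le D}x_l\ge\frac1{em}\sum_{l\le m}x_l .$$
Hence
$$L_\varsigma-\mathbb E[X_2]=\frac1D\sum_{l\le m}\sum_iy_i(b_l)\le\frac{em}DM+m\nu^{-7}\le11M\ln\nu+\frac1\nu .$$
Together with (8), this is the third inequality. $\square$

**Theorem 1.2** (restated in short). *For $k\ge k_0$, there is a polynomial-time reduction that maps satisfiable formulas to instances with a common independent set of value $1$, and unsatisfiable formulas to instances with $\mathrm{OPT}^-\le\rho$.*

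**Proof.** Use the construction with $\nu:=\lfloor\mu\rfloor-C_0-1$. The function $F(s):=s\ln s-2s$ has derivative $\ln s-1$, and $F(\mu)=\ln k$. So for large $k$ we have $\nu\ge100$ and
$$\ln k-F(\nu)\ge(C_0+1)(\ln\nu-1)\ge C_0\ln\nu .$$
By (5), the construction uses at most $k$ matroids. We repeat one of them to obtain exactly $k$. Claim 3.4 settles the satisfiable case.

In the unsatisfiable case, we combine (6) with Claims 3.5 and 3.6. For $\alpha=1$ we obtain
$$f^-(t)\le\frac{1+1/\nu}\nu+\nu^{-7}+\nu^{-2}\le\frac{\nu+3}{\nu^2}\le\frac1{\nu-3}.$$
For general $\alpha$, the third inequality of Claim 3.6 gives
$$f^-(t)\le\Big(1+\frac3\nu\Big)\max\Big\{1-\alpha,\ \frac1{\nu-11\ln\nu}\Big\}+\frac2{\nu^2}.$$
Since $\nu=\mu-O(1)$, the relevant bound is at most $\rho$ for a suitable absolute constant $C$. $\square$

## 4. Conclusions and open problems

We showed that the approximation threshold of the Lovász relaxation over $k$ matroids is $1/(\mu+O(1))$, where $(\mu/e^2)^\mu=k$, and that RRGreedy reaches this threshold once it no longer commits to its choices. Our analysis is designed for large $k$, and it gives nothing new for small $k$. For $k\le2$, FractionalRRGreedy with vertex solutions returns a common independent set. What is its approximation factor in these cases?

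The additive constant remains undetermined. Multiplying $k$ by a fixed power of $\mu$ changes $\mu$ by a constant, so finding it would require control of the polynomial factor in (5). For $\alpha<1$, our two bounds differ by a factor $1+O(\ln\mu/\mu)$. It would be interesting to understand the transition around $1-\alpha=1/\mu$ more precisely.

Finally, Corollary 1.3 shows that on an integral intersection of $k$ matroid polytopes, submodular maximization loses at most a factor $\mu+2$ compared with linear maximization. Our reduction does not guarantee an integral polytope. Is a factor independent of $k$ achievable when $P$ is integral?
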